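# The Number of Factors Needed for Nonparametric Copula Models of Mixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A copula model for imputing mixed data can be made flexible by placing a Dirichlet process mixture on $k$ latent factors, with $k$ smaller than the number $p$ of variables. The latent distribution is then restricted, but the unknown monotone link of each variable may compensate. We ask how large $k$ must be for the model to approximate every joint distribution. For continuous variables, no factor can be spared. For ordinal variables with $m$ levels, the worst-case total variation error vanishes as $p\to\infty$ once $k/p$ exceeds a critical ratio $c_m<1$. We prove that $c_2=1/2$, $0.685\le c_3\le0.699$, $0.778\le c_4\le 0.798$, and
$$1-c_m\sim 2\pi/m^2\qquad(m\to\infty).$$
Counting the attainable response patterns suggests the ratio $1-1/m$, which we show is too small for every $m\ge3$. The lower bounds hold for all loadings, links and factor distributions. With enough factors, one member of the model imputes accurately under every missing-at-random mechanism. With too few, every member can fail to recover a single entry that the other entries determine.

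## 1 Introduction

An imputation model can reproduce only those dependencies that it is able to approximate. This matters most when data are missing-at-random (MAR), because the bias of the observed data must then be corrected through the fitted joint distribution. Bayesian nonparametric models are attractive for this task because they are meant to exclude no distribution in advance.

Latent mixture models pursue this goal in two ways. The first places a mixture on all $p$ latent coordinates. Such models have full support for ordinal data (Kottas et al., 2005; DeYoreo and Kottas, 2018), but they are heavily parameterized. The second places the mixture on $k<p$ factors that share one loading matrix (Baek et al., 2010; Chandra et al., 2023). The latent vector is then Gaussian in $p-k$ directions, however many components are used.

Our starting point is the Gaussian mixture copula of Feldman and Kowal (2022). It combines the second construction with the arbitrary monotone links of rank-based copula models (Hoff, 2007; Murray et al., 2013). The model is presented as nonparametric, and its default is $k=\lceil0.7p\rceil$, where $p$ counts the latent columns. The Gaussian directions do not settle whether that description is justified, because the latent scale is never observed and the links are free. We therefore ask how many factors the model needs in order to approximate every distribution of the observed variables.

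Table 1 gives our answer for variables with $m$ ordered levels. In high dimensions, the default is sufficient for two or three levels and insufficient for four or more.

| Levels $m$ | Ratio suggested by counting | Critical ratio $c_m$ |
|---|---|---|
| 2 | 0.500 | $1/2$ |
| 3 | 0.667 | $[0.685,\ 0.699]$ |
| 4 | 0.750 | $[0.778,\ 0.798]$ |
| 5 | 0.800 | $[0.834,\ 0.855]$ |
| $m\to\infty$ | $1-1/m$ | $1-\{2\pi+o(1)\}/m^2$ |

*Table 1: Factors per variable needed for the worst-case approximation error to vanish.*

Statistical theory for related latent models usually assumes that the truth belongs to the model (Murray et al., 2013; Chen and Li, 2022; Feldman and Gu, 2026). The closest results come from two other literatures, both of which concern models without noise.

The first counts the sign patterns of a subspace. For binary data, the ratio $1/2$ is classical in geometric probability (Wendel, 1962; Cover, 1965) and appears in the study of sign rank (Alon et al., 1985). With more levels, the count shows that a generic subspace of dimension slightly above $(1-1/m)p$ attains almost all response patterns. However, an unknown distribution may concentrate on the patterns that remain.

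The second computes the capacity of perceptrons (Gardner, 1988), including those with multilevel outputs (Mertens et al., 1991; Bollé et al., 1993). In our terms, these calculations treat random loadings. Our sufficient condition is of this kind, and its proof uses the inequality of Gordon (1988). Such calculations do not show that any number of factors is necessary, since fitted loadings and thresholds adapt to the truth.

Our main contributions are lower bounds that hold over all loadings and thresholds. To our knowledge, they are the first to show that:

1. the counting ratio $1-1/m$ is insufficient for every $m\ge3$;
2. the fraction of factors that can be saved is asymptotic to $2\pi/m^2$, so that random Gaussian loadings are optimal to leading order;
3. these limits persist with idiosyncratic noise and an arbitrary factor distribution.

Section 2 defines the model and reduces approximation to geometry. Sections 3 and 4 give sufficient and necessary numbers of factors, with their consequences for imputation. Section 5 finds the sharp constant for many levels. Section 6 applies the results to the default specification, and Section 7 lists what remains open. All proofs are in the supplement.

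## 2 Factor-Mixture Copulas for Mixed Data Types

### 2.1 The Model and Its Approximation Error

An ordinal variable $Y_j$ takes values in $\{1,\dots,m_j\}$, where $2\le m_j<\infty$. For a continuous or unbounded count variable we write $m_j=\infty$. Let $\mathcal M_k$ be the set of laws of $Y=(Y_1,\dots,Y_p)$ generated by
$$Z=\Lambda\eta+\varepsilon,\qquad \varepsilon\sim N_p(0,\Sigma),\qquad Y_j=T_j(Z_j).\tag{1}$$
Here $\Lambda$ is $p\times k$, $\Sigma$ is diagonal and positive definite, and each $T_j$ is nondecreasing. The factor $\eta$ is independent of $\varepsilon$ and has an arbitrary law.

Feldman and Kowal (2022) take $\eta$ to be a Gaussian mixture. This gives the same closure in total variation (TV), because weak convergence of $\eta$ implies pointwise convergence of the density of $Z$.

For an ordinal variable, $T_j$ is given by thresholds
$$-\infty=\theta_{j0}<\theta_{j1}<\dots<\theta_{jm_j}=\infty.$$
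Links that skip a level are limits of these. Consequently, monotone coarsening of the variables maps $\mathcal M_k$ into the closure of the corresponding model for the coarsened variables.

The worst-case approximation error is
$$e_k=\sup_P\ \inf_{M\in\mathcal M_k}\mathrm{TV}(P,M),$$
where $P$ ranges over all laws with a density for the appropriate product of counting and Lebesgue measures. When every $m_j$ equals $m$, the *critical ratio* is
$$c_m=\inf\{c:\ e_{\lceil cp\rceil}\to0\ \text{ as }p\to\infty\}.$$

### 2.2 From Approximation to Geometry

Suppose that all variables are ordinal. The thresholds divide $\mathbb R^p$ into open cells $B_y=\prod_j(\theta_{j,y_j-1},\theta_{j,y_j})$. A *$k$-flat* is an affine subspace of dimension at most $k$. Define
$$h_k(P)=\max_{V,\theta}\ P\{y:\ V\cap B_y\ne\emptyset\},\tag{2}$$
where the maximum is over all $k$-flats $V$ and all thresholds.

Without noise, the model can charge only the cells met by one flat. With noise it charges every cell, and this can help greatly: a product law needs no factors at all. The next result shows that noise does not help for a certain class of laws. Call $P$ *split* if the variables can be divided into two blocks, each of which determines the other on the support of $P$.

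**Theorem 1.** *Suppose that all variables are ordinal.*

*(a) For every $P$, $\ \inf_{M\in\mathcal M_k}\mathrm{TV}(P,M)\le1-h_k(P)$.*

*(b) If $P$ is split, then $\inf_{M\in\mathcal M_k}\mathrm{TV}(P,M)\ge1-h_k(P)^{1/3}$.*

*(c) Let $Q=q_1\otimes\dots\otimes q_p$, with the $q_j$ taken from a fixed finite set of positive mass functions. For large $p$ there is a split law $P$, uniform on $p^4$ points, such that $h_k(P)\le h_k(Q)+O(p^{-1/2})$ for all $k\le p$.*

To prove that $k$ factors are too few, it is therefore enough to find a product law whose mass no $k$-flat can reach. The continuous case follows from part (b) in every fixed dimension.

**Corollary 1.** *Suppose that all $p\ge2$ variables are continuous and $k\le p-1$. For every integer $n>p$, there is a copula with bounded density whose TV distance from every weak limit of members of $\mathcal M_k$ is at least $1-(p/n)^{1/3}$. In particular, $e_k=1$.*

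Any saving in the number of factors must thus come from discreteness.

## 3 Sufficient Numbers of Factors

### 3.1 Derivation and Theory

A random subspace is likely to meet a convex set when its dimension exceeds the mean squared distance from a standard Gaussian vector to that set. For a cell, this distance is a sum over the variables. Let $g\sim N(0,1)$ and
$$A(t)=E(g-t)_+^2=(1+t^2)\{1-\Phi(t)\}-t\phi(t),\qquad A(\infty)=0.$$
Level $a$ then has cost $A(\theta_a)+A(-\theta_{a-1})$. We choose thresholds to make the most expensive level as cheap as possible:
$$\overline c_m=\inf_{\theta_1<\dots<\theta_{m-1}}\ \max_{1\le a\le m}\{A(\theta_a)+A(-\theta_{a-1})\},\qquad \overline c_\infty=1.\tag{3}$$

**Theorem 2.** *Let $\overline k=\sum_j\overline c_{m_j}$.*

*(a) If $\overline k+1\le k\le p$, then $e_k\le\exp\{-(k-1-\overline k)^2/(8p)\}$.*

*(b) Fix $m<\infty$ and $\epsilon>0$. If all $m_j\le m$ and $\overline k+\epsilon p\le k\le p$, then $\sup_P\inf_{M\in\mathcal M_k}\mathrm{KL}(P\,\|\,M)$ tends to zero exponentially in $p$.*

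*(c) For every $m$, $\ \overline c_m\le\cos\{\pi/(m+1)\}$. As $m\to\infty$, $\ \overline c_m\le1-\{2\pi-o(1)\}/m^2$.*

The truth is not assumed to have any factor structure. Part (b) gives the conclusion in Kullback–Leibler divergence, which governs likelihood-based inference under misspecification.

### 3.2 Imputation under MAR

A single approximation serves for all MAR mechanisms, and no positivity condition on the mechanism is required.

**Corollary 2.** *Draw $Y\sim P$ and delete entries by any MAR mechanism. Impute them from the conditional distribution of a law $M$ with positive density. The law of the completed record is within $2\,\mathrm{TV}(P,M)$ of $P$.*

The laws constructed for Theorem 2 have positive densities, so the corollary applies to them.

## 4 Necessary Numbers of Factors

### 4.1 Derivation and Theory

A generic flat of dimension $k$ meets $\sum_{i\le k}\binom pi(m-1)^i$ of the $m^p$ cells. This count is the source of the ratio $1-1/m$. To improve on it, we must weight the cells unequally.

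Fix a linear function on the flat and maximize it over a cell. The maximum is attained at a vertex where $k$ thresholds are active. Crossing all of them leads to another cell, on which the same vertex is the minimizer. This map between cells is injective. It also changes $k$ coordinates, and we show that when $k$ is too small it must send typical cells to far more probable ones. Injectivity then forces the flat to miss almost all typical cells.

Indexing cells by the optima of a linear function is a standard device for counting levels in arrangements (Clarkson, 1993; Mulmuley, 1993; Wagner, 2006). We use a weighted version for parallel families of thresholds.

Call a positive mass function $q$ on $\{1,\dots,m\}$ *admissible* if $|\log\{q(a+1)/q(a)\}|\le2$ for all $a$. Put
$$\gamma(q)=\sum_{a=1}^{m-1}\max\{q(a),q(a+1)\}\left\{1-\frac12\left|\log\frac{q(a+1)}{q(a)}\right|\right\}.\tag{4}$$
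Let $\underline c_m$ be the supremum of $\gamma(q)$ over admissible $q$, and let $\underline c_\infty=1$.

**Theorem 3.** *(a) If $q_1,\dots,q_p$ are admissible and $\Delta=\sum_j\gamma(q_j)-k>0$, then*
$$h_k(q_1\otimes\dots\otimes q_p)\le(k+1)\exp\{-\Delta^2/(18p)\}.$$

*(b) Let $\underline k=\sum_j\underline c_{m_j}$, and suppose that the finite $m_j$ are bounded. If $k\le\underline k-\epsilon p$ for a fixed $\epsilon>0$, then $e_k\to1$.*

*(c) We have $\underline c_2=1/2$, and $\underline c_m>1-1/m$ for every $m\ge3$.*

Theorems 2 and 3 give $\underline c_m\le c_m\le\overline c_m$. For each $m\ge3$, there is also a range of $k/p$ in which a generic flat meets almost all cells, yet every flat misses almost all the mass of one product law.

### 4.2 Imputation of a Single Entry

Total variation is a demanding criterion when $p$ is large. The failure in Theorem 3 is nevertheless visible in one missing entry.

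**Corollary 3.** *Suppose that all $m_j\le m<\infty$ and $k\le\underline k-\epsilon p$. There is a constant $b=b(m,\epsilon)>0$ such that, for all large $p$, some law $P$ has both of the following properties.*

*(i) Each entry of $Y\sim P$ is a function of the other entries.*

*(ii) If one uniformly chosen entry is deleted and then drawn from its conditional distribution under any $M\in\mathcal M_k$, the imputed value is wrong with probability at least $b$.*

The law $P$ is explicit. It is a product law conditioned on the value of $\sum_jY_j$ modulo $m$.

## 5 Extensions for Variables with Many Levels

The ratios $\underline c_m$ and $\overline c_m$ both tend to one, so the relevant quantity for large $m$ is the saving $1-c_m$. We determine it to leading order.

**Theorem 4.** $\displaystyle\lim_{m\to\infty}m^2(1-c_m)=2\pi.$

The constant has a statistical interpretation. In the proof, a smooth marginal law with Fisher information $J$ for location permits a saving of at most about $J/(2\pi)$ factors per variable. Among densities on an interval of length $m$, the squared cosine has the least Fisher information, namely $4\pi^2/m^2$ (see Bickel, 1981). Our least favorable margin is a discrete squared cosine.

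The proof constructs, from the scores of the observed levels, a hyperplane that separates a random cell from a given flat. Two features require care. The extreme cells are unbounded, so some coefficients of the hyperplane must have prescribed signs. Also, the flat is arbitrary, so a normal approximation can fail at coordinates with high leverage. We show that neither feature affects the constant.

## 6 Application to the Default Specification

The bounds in Table 1 follow by substituting the choices in Table 2 into (3) and (4).

| $m$ | $q$ proportional to | $\gamma(q)$ | Thresholds | Largest level cost |
|---|---|---|---|---|
| 2 | $(1,1)$ | 0.5 | $0$ | 0.5 |
| 3 | $(8,11,8)$ | 0.6851 | $\pm0.217$ | 0.6981 |
| 4 | $(2,3,3,2)$ | 0.7784 | $0,\ \pm0.308$ | 0.7978 |
| 5 | $(3,5,6,5,3)$ | 0.8342 | $\pm0.0966,\ \pm0.357$ | 0.8549 |

*Table 2: Choices that certify the lower and upper bounds, with values rounded to four decimals.*

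With $k=\lceil0.7p\rceil$, the worst-case error tends to zero for two or three levels, and to one for four or more. For three levels the margin is narrow, so the bound is informative only for very large $p$.

The two bounds coincide when there are $p_2$ binary variables and $p_\infty$ continuous or unbounded count variables. The error then passes from one to zero at
$$k=p_\infty+p_2/2+o(p).$$
For such data, the default is asymptotically sufficient when the limiting proportion of non-binary variables is below 40%, and insufficient when it is above 40%.

The rank-probit representation codes an unordered categorical variable by binary indicator columns. Theorem 2 applies to the joint law of these columns, with half a factor per column. We do not claim that this number is necessary.

## 7 Conclusion

A factor-mixture copula with $k<p$ is never fully nonparametric for continuous data. For ordinal data it becomes so, up to an exponentially small error, when $k/p$ is large enough. A binary variable costs half a factor, while a variable with many levels costs all but about $2\pi/m^2$ of one. The lower bounds use only that the errors are independent with positive densities, so they also cover logistic item response models.

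The results describe the worst case over all truths. A particular dataset may need far fewer factors. They also concern the individual laws in the model, and do not address posterior convergence or averages over different loading matrices.

Two questions remain. We have not determined $c_m$ exactly for any finite $m\ge3$. In addition, Theorem 4 shows only that the error stays bounded away from zero below the asymptotic boundary. We prove that it tends to one only below $\underline c_m$.

---

# Supplement

## A Proofs

For a flat $V$ and given thresholds, write $H(V)=\{y:V\cap B_y\neq\emptyset\}$. For ordinal $M\in\mathcal M_k$, write $K_\eta(y)=\prod_jK_{\eta j}(y_j)$ for the conditional law of $Y$ given $\eta$. Let $V_\varepsilon=\varepsilon+\operatorname{range}\Lambda$, which is a random $k$-flat.

### Theorem 1 (reduction to flats)

*Proof.* **(a)** Take a flat and thresholds that attain (2). After shifting the thresholds, we may write the flat as $V=\operatorname{range}\Lambda$. For $y\in H(V)$ choose $\eta_y$ with $\Lambda\eta_y\in B_y$, and otherwise put $\eta_y=0$. Draw $Y\sim P$ and set $\eta=\eta_Y$. As $\Sigma\to0$, the output of (1) equals $Y$ with limiting probability at least $P\{H(V)\}$.

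**(b)** Fix $M$ and put $f(y)=\Pr\{y\in H(V_\varepsilon)\}$. For every $\eta$,
$$K_\eta(y)=\Pr(\Lambda\eta+\varepsilon\in B_y)\le f(y).$$
Also $\sum_yP(y)f(y)=E\,P\{H(V_\varepsilon)\}\le h_k(P)$.

Let $\mathcal S$ be the support of $P$. Distinct points of $\mathcal S$ differ on both blocks, and $K_\eta$ factors over the blocks. By Cauchy–Schwarz, $\sum_{y\in\mathcal S}K_\eta(y)^{1/2}\le1$. Since $K_\eta f^{-1/2}\le K_\eta^{1/2}$, integrating over $\eta$ gives $\sum_{\mathcal S}Mf^{-1/2}\le1$. Hölder's inequality now yields
$$1-\mathrm{TV}(P,M)=\sum_{\mathcal S}\min(P,M)\le\sum_{\mathcal S}(Pf)^{1/3}(Mf^{-1/2})^{2/3}\le h_k(P)^{1/3}.$$

**(c)** We first count the possible sets $H(V)$. Write $V=v+\operatorname{range}\Lambda$, where $\Lambda$ has rows $\lambda_j'$ and is padded with zeros to $p$ columns. Form the matrix whose rows are $(\lambda_j',\,v_j-\theta_{ja})$, over all finite thresholds, together with $(0,\dots,0,1)$.

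The statement $y\in H(V)$ says that a system of strict homogeneous inequalities, formed from signed rows of this matrix, is solvable. By Gordan's theorem, it fails exactly when some minimal dependent set of those signed rows has a positive dependence. By Cramer's rule, this is determined by the signs of the minors.

There are $e^{O(p)}$ minors, each of degree $O(p)$ in $O(p^2)$ entries. A family of $s\ge N$ real polynomials of degree at most $D$ in $N$ variables has at most $(CDs/N)^N$ sign patterns, for an absolute constant $C$ (Warren, 1968; Pollack and Roy, 1993). Hence there are at most $e^{O(p^3)}$ sets $H(V)$.

Let $P$ be the empirical law of $p^4$ independent draws from $Q$. By Hoeffding's inequality and a union bound, with probability tending to one, $P(H)\le Q(H)+O(p^{-1/2})$ for all these sets $H$. Two draws agree on a given half of the coordinates with exponentially small probability. Thus, with probability tending to one, all draws differ on both halves, and $P$ is split. ∎

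### Corollary 1 (continuous variables)

*Proof.* Let $N=n^p$ and divide $\{1,\dots,N\}^p$ into $n^p$ congruent subcubes. Choose one point in each subcube so that no two points agree in any coordinate. This is possible because each slab has $N/n$ levels and contains $N/n$ subcubes. The uniform law $P_0$ on these points is split.

A $k$-flat lies in a hyperplane. Let $s\in\{-1,1\}^p$ agree in sign with the nonzero entries of its normal vector. For any thresholds, the hyperplane cannot meet cells in two subcubes whose indices differ by a nonzero multiple of $s$. The $n^p$ indices form at most $pn^{p-1}$ chains in direction $s$. Therefore $h_k(P_0)\le p/n$.

Let $P$ spread each mass $P_0(y)$ uniformly over the open cube $U_y=\prod_j((y_j-1)/N,\,y_j/N)$. Then $P$ is a copula with bounded density. Coarsening and Theorem 1(b) give
$$\sum_y\min\{P(U_y),M(U_y)\}\le(p/n)^{1/3}\qquad(M\in\mathcal M_k).$$
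Since the $U_y$ are open, this inequality passes to weak limits of $M$. Its left side is at least $1-\mathrm{TV}(P,M)$. ∎

### Theorem 2 (sufficient numbers of factors)

*Proof.* **(a)** We use the following inequality of Gordon (1988). If $\Lambda$ is a $p\times k$ standard Gaussian matrix and $\Omega$ is a nonempty closed set of unit vectors, then
$$E\min_{\mu\in\Omega}\|\Lambda'\mu\|\ge E\|g_k\|-E\max_{\mu\in\Omega}\mu'g_p,$$
where $g_d\sim N_d(0,I)$. Recall that $E\|g_k\|\ge\sqrt{k-1}$.

Suppose first that all variables are ordinal. Fix thresholds, and let $k_0$ be the sum over variables of the largest level cost. We may assume $k-1>\overline k$ and take $k_0<k-1$ arbitrarily close to $\overline k$.

Fix $y$, and let $\Omega$ be the set of unit vectors $\mu$ with $\mu'x\le0$ for all $x\in B_y$. If $\operatorname{range}\Lambda$ misses $B_y$, separation gives $\mu\in\Omega$ with $\Lambda'\mu=0$. For $\mu\in\Omega$ and $x\in B_y$, we have $\mu'g_p\le\mu'(g_p-x)\le\|g_p-x\|$. Hence
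$$E\max_{\mu\in\Omega}\mu'g_p\le\{E\operatorname{dist}(g_p,B_y)^2\}^{1/2}\le\sqrt{k_0}.$$
The minimum in Gordon's inequality is a 1-Lipschitz function of $\Lambda$. Gaussian concentration therefore gives
$$\Pr(\operatorname{range}\Lambda\text{ misses }B_y)\le e^{-(\sqrt{k-1}-\sqrt{k_0})^2/2}\le e^{-(k-1-k_0)^2/(8p)}.\tag{5}$$
Average over $y\sim P$, apply Theorem 1(a), and let $k_0\downarrow\overline k$.

For mixed data, give each variable with $m_j=\infty$ its own factor. In the construction for Theorem 1(a), set that factor equal to $Y_j$, and let $T_j$ be the identity or rounding to the nearest count. Use the remaining factors for the ordinal variables. This leaves $k-\overline k$ unchanged. The additional TV error vanishes as $\Sigma\to0$, by continuity of translation in $L^1$.

**(b)** Choose thresholds and $\rho>0$, depending only on $m$ and $\epsilon$, with the following property. After each interval is shortened by $\rho$ at its finite ends, it is nonempty and has cost at most $\overline c_{m_j}+\epsilon/2$.

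By (5), for large $p$ there is a $\Lambda$ whose range meets the shortened cells for all $y$ in a set $H$ with $P(H)\ge1-\alpha$, where $\alpha=e^{-\epsilon^2p/40}$. For each $y\in H$, put factor mass $(1-\alpha)P(y)$ at a point that $\Lambda$ maps into the shortened cell. Put the remaining mass, which is at least $\alpha$, at zero. Take $\Sigma=I/p$.

Then $M(y)\ge(1-\alpha)(1-2pe^{-\rho^2p/2})P(y)$ on $H$. Moreover $M(y)\ge\alpha e^{-Cp^2}$ for all $y$, with $C=C(m,\epsilon)$. Thus
$$\mathrm{KL}(P\,\|\,M)\le-\log\{(1-\alpha)(1-2pe^{-\rho^2p/2})\}+\alpha\{Cp^2+\log(1/\alpha)\},$$
which is exponentially small.

**(c)** The function $A$ decreases strictly from $\infty$ to $0$. It is a convolution of log-concave functions, so it is log-concave, and $A(t)A(-t)\le A(0)^2=1/4$.

Let $s_a=\sin\{\pi a/(m+1)\}$, and define $\theta_a$ for $1\le a<m$ by $A(\theta_a)=s_{a+1}/(2s_a)$. These ratios decrease, so the thresholds increase. Since $s_0=s_{m+1}=0$, every level $a$ has cost at most
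$$\frac{s_{a+1}+s_{a-1}}{2s_a}=\cos\frac{\pi}{m+1}.$$

For the asymptotic bound, fix $u\in(0,1)$ and set
$$\omega=u\pi/m,\qquad s=2\pi u^4/m^2,\qquad\theta_a=\sqrt s\,\tan\{\omega(a-m/2)\}.$$
All finite thresholds tend to zero uniformly, so the costs of the two end levels tend to $1/2$. Uniformly over the other levels,
$$\theta_a-\theta_{a-1}=\{1+o(1)\}\,\omega s^{-1/2}(s+\theta_{a-1}^2).$$
Since $A'(0)=-\sqrt{2/\pi}$ and $\omega s^{-1/2}=u^{-1}\sqrt{\pi/2}$, it follows that $A(\theta_{a-1})-A(\theta_a)\ge s+\theta_{a-1}^2$ for large $m$. By the identity $A(t)+A(-t)=1+t^2$, level $a$ has cost
$$1+\theta_{a-1}^2-\{A(\theta_{a-1})-A(\theta_a)\}\le1-s.$$
Let $u\uparrow1$. ∎

### Corollary 2 (imputation under MAR)

*Proof.* Let $\mathsf K$ be the Markov kernel that deletes entries by the mechanism and imputes them from $M$. Under MAR, the probability of each pattern depends only on the entries it leaves observed. Hence $M\mathsf K=M$, and
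$$\mathrm{TV}(P\mathsf K,P)\le\mathrm{TV}(P\mathsf K,M\mathsf K)+\mathrm{TV}(M,P)\le2\,\mathrm{TV}(P,M).\qquad∎$$

### Theorem 3 (necessary numbers of factors)

*Proof.* **(a)** Write $Q=\bigotimes_jq_j$ and $\gamma_j=\gamma(q_j)$. Let $w_{ja}\ge0$ be the $a$th term of (4) for $q_j$, and put $w_{j0}=w_{jm_j}=0$. The inequality $\log x\ge2(x-1)/(x+1)$ for $x\ge1$ shows that
$$w_{ja}=\min\left[q_j(a)\Big\{1+\tfrac12\log\tfrac{q_j(a+1)}{q_j(a)}\Big\},\ q_j(a+1)\Big\{1+\tfrac12\log\tfrac{q_j(a)}{q_j(a+1)}\Big\}\right].\tag{6}$$
Since $\log x\le x-1$, we have $w_{ja}\le\{q_j(a)+q_j(a+1)\}/2$. Thus $\gamma_j\le1$ and $k<p$.

*Step 1: general position.* Fix thresholds and a flat $V$ parameterized by $x(\eta)=v+\Lambda\eta$. The cells are open, so a small perturbation of $(v,\Lambda)$ can only enlarge $H(V)$. We may therefore choose $c\in\mathbb R^k$ and assume that:

- any $k$ of the vectors $c,\lambda_1,\dots,\lambda_p$ are linearly independent;
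- no point $x(\eta)$ has more than $k$ coordinates at thresholds.

Let $H'$ consist of those $y\in H(V)$ for which $c'\eta$ is bounded above on $\{\eta:x(\eta)\in B_y\}$. For large $t$, all the other cells of $H(V)$ meet the $(k-1)$-flat $\{x(\eta):c'\eta=t\}$. By induction on $k$, it suffices to prove
$$Q(H')\le e^{-\Delta^2/(18p)}.\tag{7}$$
When $k=0$, the set $H'=H(V)$ is a single cell, and the argument below applies with $s(y)=0$.

*Step 2: an injection.* For $y\in H'$, let $\eta_y$ maximize $c'\eta$ over the closed cell. Linear programming duality gives $c=\sum_j\mu_j\lambda_j$, where $\mu_j>0$ only if the upper threshold is active and $\mu_j<0$ only if the lower one is active. By general position, exactly $k$ thresholds are active and all $k$ multipliers are nonzero.

Put $s(y)=\operatorname{sign}\mu\in\{-1,0,1\}^p$. The point $\eta_y$ determines the active thresholds, then $\mu$, and then $y$. For every $\eta$,
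$$c'(\eta-\eta_y)=\sum_j\mu_j\{x_j(\eta)-x_j(\eta_y)\}.\tag{8}$$
All terms on the right vanish only when $\eta=\eta_y$. It follows that $\eta_y$ is the unique minimizer of $c'\eta$ over the closed cell indexed by $y+s(y)$. Hence $y\mapsto y+s(y)$ is injective. With $\rho(y)=Q\{y+s(y)\}/Q(y)$, this gives
$$\sum_{y\in H'}Q(y)\rho(y)\le1.\tag{9}$$

*Step 3: a random box.* Let $\beta=\Delta/(8p)\le1/4$. Independently for each $j$, choose a random set $R_j$ of levels with
$$\Pr(R_j=\{a,a+1\})=\beta w_{ja},\qquad\Pr(R_j=\{a\})=(1+\beta\gamma_j)q_j(a)-\beta(w_{j,a-1}+w_{ja}).$$
These numbers sum to one. They are nonnegative because (6) and admissibility give $w_{j,a-1},w_{ja}\le2q_j(a)$.

Say that $R$ *fits* $y\in H'$ if $y_j\in R_j$ for all $j$, and $y_j+s_j(y)\notin R_j$ whenever $s_j(y)\neq0$. In that case (8) shows that $\eta_y$ is the unique maximizer of $c'\eta$ over the closed box formed by the levels in $R$. So $R$ fits at most one $y$.

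Define
$$D_j=|s_j(y)|+\tfrac12\log\frac{q_j\{y_j+s_j(y)\}}{q_j(y_j)}\in[0,2],$$
and note that $\sum_jD_j=k+\frac12\log\rho(y)$. Using (6), and then $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\Pr(R\text{ fits }y)\ge Q(y)\prod_j\{1+\beta(\gamma_j-D_j)\}\ge Q(y)\,\rho(y)^{-\beta/2}e^{\beta\Delta-4\beta^2p}.$$
Summing over $y$ gives
$$\sum_{y\in H'}Q(y)\rho(y)^{-\beta/2}\le e^{-\Delta^2/(16p)}.\tag{10}$$

*Step 4: combination.* Write $Q=(Q\rho^{-\beta/2})^{2/(2+\beta)}(Q\rho)^{\beta/(2+\beta)}$ and apply Hölder's inequality with (9) and (10). Since $2/(2+\beta)\ge8/9$, this proves (7).

**(b)** Coarsen each variable with $m_j=\infty$ to a fixed number $m'\ge\max(2,2/\epsilon)$ of levels. The uniform law on these levels has $\gamma=1-1/m'$. For each finite number of levels $m$, choose an admissible $q$ with $\gamma(q)\ge\underline c_m-\epsilon/2$.

The resulting product law has $\Delta\ge\epsilon p/2$, so $h_k(Q)\to0$ by (a). Theorem 1(b,c) supplies laws on the coarsened space whose distance from the model tends to one. Lift them to laws with densities on the original space. Coarsening cannot increase TV distance, so $e_k\to1$.

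**(c)** For $m=2$, we have $\gamma(q)\le\{q(1)+q(2)\}/2=1/2$, with equality for uniform $q$. For $m\ge3$, take $q\propto(1,x,\dots,x,1)$ with $x\ge1$ close to one. Then
$$\gamma(q)=\frac{x(m-1-\log x)}{2+(m-2)x}.$$
At $x=1$ this equals $1-1/m$ and has derivative $(m-2)/m^2>0$. ∎

### Corollary 3 (imputation of a single entry)

*Proof.* Take $Q$ from the proof of Theorem 3(b). Then $h_k(Q)\le pe^{-b_0p}$ with $b_0=\epsilon^2/72$, and all $q_j(a)$ are at least some $q_*=q_*(m,\epsilon)>0$. Let $P$ be $Q$ conditioned on the most probable residue of $\sum_jy_j$ modulo $m$. Then $P\le mQ$, and (i) holds.

Fix $M$ and $y$, and write $M_j=M(y_j\mid y_{-j})$. Conditional independence gives $1/M_j=E\{1/K_{\eta j}(y_j)\mid y\}$, where the expectation is over $\eta$ given $y$ under $M$. By Jensen's inequality, $\log M_j\le E\{\log K_{\eta j}(y_j)\mid y\}$. Hence, for every set $U$ of coordinates,
$$\prod_{j\in U}M_j\le\sup_\eta\prod_{j\in U}K_{\eta j}(y_j)\le\Pr\{\text{some }y'\in H(V_\varepsilon)\text{ agrees with }y\text{ on }U\}.$$
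The $Q$-expectation of the right side is at most $q_*^{-(p-|U|)}h_k(Q)$. Expanding a product over $U$ therefore gives, for $0<t<1$,
$$E_P\prod_j\{t+(1-t)M_j\}\le m(1+t/q_*)^p\,pe^{-b_0p}.$$

Let $L=p^{-1}\sum_jE_P(1-M_j)$ be the error probability in (ii). Since $t+(1-t)M_j\ge t^{1-M_j}$, Jensen's inequality bounds the left side below by $t^{pL}$. Taking $t=b_0q_*/2$ yields
$$L\log(1/t)\ge b_0/2-\log(mp)/p.\qquad∎$$

### Theorem 4 (the constant $2\pi$)

*Proof.* Theorem 2 gives $\liminf m^2(1-c_m)\ge2\pi$. Merging two levels shows that $c_m$ is nondecreasing, so for the reverse inequality we may take $m=2n$ even.

Fix $\epsilon>0$. For each large $m$, we find a positive mass function $q$ and a constant $\alpha>0$, both independent of $p$, such that
$$r:=p-k\ge(1+\epsilon)\frac{2\pi p}{m^2}\quad\Longrightarrow\quad h_k(q^{\otimes p})\le1-\alpha.\tag{11}$$
Theorem 1(b,c) then gives $c_m\ge1-(1+\epsilon)2\pi/m^2$, as required.

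*Step 1: the margin and its score.* Label the levels $-n,\dots,-1,1,\dots,n$. Let $q$ be symmetric, with $\nu_a=q(a)+q(-a)$ given by
$$\nu_a\propto\cos^2(\omega a)\quad(a<n),\qquad\nu_n=\nu_{n-1}=:\delta,\qquad\omega=\frac{\pi}{2(n+n^{1/4})}.$$
Define an odd function $\xi$ by $\xi(1)=0$, $\xi(n)=1$, and $\xi(a)=\nu_{a-1}/\nu_a-1\ge0$ for $1<a<n$. By telescoping,
$$\sum_{b>a}\nu_b\,\xi(b)=\nu_a\qquad(1\le a<n).\tag{12}$$

Let $Y\sim q^{\otimes p}$. Put $\kappa=\max_{1\le a<n}\xi(a)$ and $J=E\{\xi(Y_1)^2\mid|Y_1|<n\}$. The normalizing constant of $\nu$ is asymptotic to $n/2$, and $\cos\{\omega(n-1)\}\asymp n^{-3/4}$. Hence
$$\delta=O(m^{-5/2}),\qquad\kappa=O(m^{-1/4}),\qquad J\sim4\omega^2\sim4\pi^2/m^2.\tag{13}$$
The last relation follows by summing $\nu_a\xi(a)^2=\{4+o(1)\}(\sqrt{\nu_{a-1}}-\sqrt{\nu_a})^2$, which holds uniformly in $1<a<n$. We take $m$ large enough that $\delta,\kappa\le1/2$.

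*Step 2: symmetrization.* Fix a $k$-flat $V$ and thresholds, and let $V_0=V-V$. If $V$ meets both $B_y$ and $B_{-y}$, then the subspace $V_0$ meets the difference set $C_y=B_y-B_{-y}$. Since $q$ is symmetric,
$$\Pr(V\text{ misses }B_Y)\ge\tfrac12\Pr(V_0\text{ misses }C_Y).\tag{14}$$

The sets $C_y$ are the cells of a symmetric grid. Its $j$th interval is $(t_{j,a-1},t_{ja})$ at level $a>0$, and the negative of this interval at level $-a$, where $0=t_{j0}<\dots<t_{jn}=\infty$. Put $d_{ja}=t_{ja}-t_{j,a-1}$ for $a<n$. Rescale the coordinates so that $\sum_{a<n}\nu_ad_{ja}=1$ for every $j$. Then $t_{j,n-1}\le1/\delta$, and (12) gives
$$E\{|\xi(Y_j)|\,t_{j,|Y_j|-1}\}=1.\tag{15}$$

*Step 3: a separating vector.* Choose an $r$-dimensional subspace $W\subseteq V_0^\perp$. For a set $U$ of coordinates, let $W(U)$ consist of the vectors in $W$ that vanish on $U$. Let $S=\{j:|Y_j|=n\}$.

Let $u_j$ be the orthogonal projection of the $j$th coordinate vector onto $W(S\setminus\{j\})$, and put $\ell_j=\|u_j\|^2=(u_j)_j\le1$. Both are functions of $S$ and are independent of $Y_j$. For $j\notin S$, the vector $u_j$ is the $j$th column of the projection $\Pi$ onto $W(S)$. Thus
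$$r-|S|\le\sum_{j\notin S}\ell_j=\dim W(S)\le r.$$
Taking expectations gives
$$r-\delta p\le(1-\delta)\sum_jE\ell_j\le r.\tag{16}$$

Define
$$\mu=\sum_j\xi(Y_j)u_j\in W,\qquad\Gamma=\inf_{x\in C_Y}\mu'x.$$
If $\Gamma>0$, then $V_0$ misses $C_Y$.

For $j\in S$, every other $u_i$ vanishes at coordinate $j$. Hence $\mu_j=\ell_j\xi(Y_j)$, which has the sign needed for $\Gamma$ to be finite. For $j\notin S$,
$$\mu_j=\ell_j\xi(Y_j)+N_j+R_j,\qquad N_j=\sum_{i\notin S,\ i\ne j}\Pi_{ij}\xi(Y_i),\qquad R=\sum_{i\in S}\xi(Y_i)u_i.$$

On $C_Y$ we have $\xi(Y_j)x_j\ge|\xi(Y_j)|\,t_{j,|Y_j|-1}$. For $j\notin S$, the coordinate $x_j$ is within $d_{j,|Y_j|}/2$ of the midpoint of its interval. Given $S$, that interval is independent of $N_j+R_j$. Its midpoint has mean zero and its length has mean $1/(1-\delta)$. Together with (15) and (16), these facts give
$$(1-\delta)E\Gamma\ge r-\delta p-\tfrac12E\sum_{j\notin S}(|N_j|+|R_j|).\tag{17}$$

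Given $S$, the variables $\xi(Y_i)$ are independent and symmetric. Therefore $E\|R\|^2=\delta\sum_iE\ell_i\le2\delta r$, and
$$E\sum_j|R_j|\le\sqrt{2\delta pr}.\tag{18}$$

*Step 4: the main fluctuation term.* Condition on $S$, and restrict all indices to its complement. Let $L=\{i:\ell_i>J/\kappa\}$. Since $\sum_i\Pi_{ij}^2=\ell_j$, we have $\operatorname{var}N_j\le J\ell_j$. For $j\in L$, this gives $E|N_j|\le\sqrt\kappa\,\ell_j$.

For $j\notin L$, write $N_j=N_j^0+N_j^1$, where $N_j^1$ collects the terms with $i\in L$. Let $v_j^0$ and $v_j^1$ be the two variances. Because $\Pi_{ij}^2\le\ell_i\ell_j$, each term of $N_j^0$ is bounded in absolute value by $\sqrt{\kappa J\ell_j}$.

For independent centered variables $X_i$ with total variance $v>0$, the Wasserstein-1 distance between $\sum_iX_i$ and $N(0,v)$ is at most $v^{-1}\sum_iE|X_i|^3$ (Goldstein, 2010). Hence, with $g$ an independent standard normal variable,
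$$E|N_j|\le\sqrt{\kappa J\ell_j}+E\big|(v_j^0)^{1/2}g+N_j^1\big|.$$

The variable $N_j^1$ is symmetric, so it has the law of $|N_j^1|\operatorname{sign}g'$ for another independent standard normal $g'$. Also $\operatorname{sign}g'=\sqrt{\pi/2}\,E(g'\mid\operatorname{sign}g')$. Two applications of Jensen's inequality, together with $\pi/2\le2$, give
$$E\big|(v_j^0)^{1/2}g+N_j^1\big|\le\sqrt{2/\pi}\ E\big\{v_j^0+\tfrac\pi2(N_j^1)^2\big\}^{1/2}\le\sqrt{2/\pi}\,(v_j^0+2v_j^1)^{1/2}.$$

Now $v_j^0+v_j^1\le J\ell_j$, while $\sum_{j\notin L}v_j^1\le J\sum_{i\in L}\ell_i$. Adding these bounds gives $\sum_{j\notin L}(v_j^0+2v_j^1)\le Jr$. By Cauchy–Schwarz,
$$\sum_{j\notin S}E(|N_j|\mid S)\le\big(\sqrt{2/\pi}+\sqrt\kappa\big)\sqrt{Jpr}+\sqrt\kappa\,r.\tag{19}$$

*Step 5: conclusion.* Combining (17)–(19),
$$\frac{(1-\delta)E\Gamma}{r}\ge1-\frac{\delta p}{r}-\frac12\left\{\big(\sqrt{2/\pi}+\sqrt\kappa\big)\sqrt{\frac{Jp}{r}}+\sqrt\kappa+\sqrt{\frac{2\delta p}{r}}\right\}.$$
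By (13) and the hypothesis of (11), the right side is at least $1-(1+\epsilon)^{-1/2}-o(1)$ as $m\to\infty$. The error term is uniform in $p$, the flat and the thresholds. For each large $m$, we therefore have $E\Gamma\ge bp$ with $b=b(m,\epsilon)>0$.

The closure of $C_Y$ contains a point whose coordinates are all bounded by $1/\delta$ in absolute value. Hence $\Gamma\le\sqrt p\,\|\mu\|/\delta$. Moreover, $E\|\mu\|^2=E\sum_j\xi(Y_j)^2\ell_j\le p$. Cauchy–Schwarz gives
$$\Pr(\Gamma>0)\ge\frac{(E\Gamma_+)^2}{E\Gamma_+^2}\ge b^2\delta^2.$$
With (14), this proves (11) for $\alpha=b^2\delta^2/2$. ∎
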